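\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cost-Only Learning of Linear Quadratic Regulators\\ under Correlated Noise Requires $T^{2/3}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
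\maketitle

\begin{abstract}
We study learners that tune the feedback gain of a Linear Quadratic Regulator (LQR) from observed costs alone. Cassel and Koren proved that under i.i.d.\ noise such a learner attains $\widetilde O(\sqrt T)$ regret, as model-based methods do. We show that this parity fails under correlated noise. On one fixed and known system, with identity cost matrices and bounded stationary noise, every cost-only learner has worst-case regret $\Omega(T^{2/3}/\log T)$, whereas seeing past states gives $\widetilde O(\sqrt T)$. The learner may use arbitrary gains and change them in every round. More generally, if the empirical autocovariances of the noise converge at rate $q^{-\alpha/2}$ over windows of length $q$, the minimax regret is $\widetilde\Theta(T^{(2-\alpha)/(3-\alpha)})$. The proof constructs a regulator with two optimal gains between which no adaptive sequence of gains can pass cheaply.
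\end{abstract}

\section{Introduction}

A simple way to tune a controller is to perturb its parameters, record the resulting costs, and move toward the parameters that did better. This needs neither a model nor a record of the states. We ask what it loses in the Linear Quadratic Regulator (LQR), where
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad c_t=x_t\tr Qx_t+u_t\tr Ru_t .
\]
A \emph{cost-only} learner picks a gain $K_t$ from the costs seen so far, and the input $u_t=K_tx_t$ is applied.

For i.i.d.\ noise, model-based algorithms have $\widetilde O(\sqrt T)$ regret \cite{AS11,CKM19,MTR19}, and this rate is optimal \cite{SF20}. Cassel and Koren \cite{CK21} obtained the same rate with a cost-only policy gradient method, improving on earlier model-free bounds of order $T^{2/3}$. Model-based methods, however, do not need independent noise. Under arbitrary bounded disturbances they have $\widetilde O(\sqrt T)$ regret for unknown dynamics \cite{Sim20} and polylogarithmic regret for known dynamics \cite{FS20,Sim20,Xu26}. It is natural to ask whether the guarantee of \cite{CK21} extends in the same way.

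Our main result is that it does not. We give a fixed system with $Q=R=I$ on which every cost-only learner incurs regret $\Omega(T^{2/3}/\log T)$ for some bounded, stationary, zero-mean noise with nondegenerate covariance. This holds even if the learner knows the system. We also determine how much dependence the $\sqrt T$ rate tolerates. Suppose that the empirical autocovariances of the noise over $q$ rounds fluctuate at scale $q^{-\alpha/2}$, where $\alpha\in[0,1]$. Then, in fixed dimension, the minimax regret is
\[
\widetilde\Theta\big(T^{(2-\alpha)/(3-\alpha)}\big).
\]
The exponent equals $1/2$ only at $\alpha=1$, the rate of independent samples. A learner that is shown the past states, and is otherwise bound by the same protocol, has $\widetilde O(\sqrt T)$ regret for every $\alpha$. The gap is therefore due to the feedback alone.

The difficulty is that LQR has no charge for changing policies. The central observation of \cite{CK21} is that the transient cost of moving between random nearby gains is only quadratic in their distance. A lower bound thus needs good gains that are far apart, with a barrier between them. But the total cost is strictly convex in the inputs, so two gains that produce different inputs cannot both be optimal among all causal policies. This leaves room for a learner to outperform both. Each cost reveals something about the noise, and correlated noise is predictable. If the learner could save even a small constant per round in this way, its regret would be negative.

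Our main technical contribution is a system in which no such saving is possible. One input writes a random sign into a noisy memory, and a second input reads it back in time to offset a later disturbance. The sign can be stored as it is or negated, which gives two optimal gains. Each read involves two consecutive writes, so a change of convention costs a constant. Under either convention, the cost of a round does not depend on the sign being written in that round. We show that learning this sign by deviating costs more than the knowledge is worth. Finally, we give one convention a small advantage and conceal it behind a slow drift in the noise variance.

Our lower bound concerns the protocol $u_t=K_tx_t$ of \cite{CK21}. It does not cover model-free methods that process states, or controllers with offsets or internal memory. The hard noise is not Gaussian, and its law depends on $T$. The matching algorithm is not computationally efficient, and it is given a set of stable gains to compete with.

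\paragraph{Related work.}
Dekel, Ding, Koren and Peres \cite{DDKP14} proved a $\widetilde\Omega(T^{2/3})$ bound for bandits with switching costs; see \cite{Gan26} for a sharper logarithmic factor. We take from them the idea of hiding a gap behind a multi-scale process, and our drift is a stationary variant of theirs. Suggala et al.\ \cite{SSNH24} prove a similar bound for bandit convex optimization with memory. For linear control with bandit feedback on strongly convex quadratic costs they obtain $\widetilde O(\sqrt T)$, improving on \cite{CK20}, with a learner that observes the system's outputs. Li et al.\ \cite{Li23} obtain $\widetilde O(T^{2/3})$ for finitely many black-box controllers.

The standard regret lower bounds for LQR \cite{SF20,ZS22} are of order $\sqrt T$ and stem from unknown dynamics. Tu and Recht \cite{TR19} separate particular model-free and model-based algorithms by factors of the dimension. To our knowledge, no gap in the exponent of $T$ between cost and state observations was known for LQR. Signaling from one input to another through the state goes back to Witsenhausen \cite{Wit68}, and a sign symmetry like ours appears among dynamic LQG controllers \cite{ZTL21}.

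\section{Preliminaries}

\subsection{Setup: Learning from Costs}

States lie in $\R^{d_x}$ and inputs in $\R^{d_u}$. We set $x_0=0$ and $u_0=0$, and assume $0\prec Q,R\preceq I$. The noise satisfies $\|w_t\|\le W$ and is independent of the learner's random seed. A \emph{cost-only learner} chooses $K_t\in\R^{d_u\times d_x}$ as a measurable function of its seed and $c_1,\dots,c_{t-1}$. Its gains need not be bounded or stabilizing.

For $\kappa\ge1$ and $0<\gamma\le1$, call $K$ \emph{$(\kappa,\gamma)$-stable} if $\|K\|\le\kappa$ and $\|(A+BK)^j\|\le\kappa(1-\gamma)^j$ for all $j\ge0$. The strong stability used in \cite{CK21} implies this. Let $\K$ be a compact set of such gains, and let $c_t^K$ be the cost at time $t$ when $K$ is played throughout. For stationary noise put $J(K)=\lim_t\E c_t^K$. We use two notions of regret:
\[
R_T=\E\sum_{t=1}^Tc_t-T\min_{K\in\K}J(K),
\qquad
\bar R_T=\E\Big[\sum_{t=1}^Tc_t-\min_{K\in\K}\sum_{t=1}^Tc_t^K\Big].
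\]
When $\K$ contains an optimal gain, the first is the expectation of the regret in \cite{CK21}. The second does not require stationarity. For stationary noise $\E c_t^K$ converges geometrically, so $R_T\le\bar R_T+O(1)$. We bound $R_T$ from below and $\bar R_T$ from above.

The letters $c,C$ denote positive absolute constants whose values may change, and $e_i$ is the $i$th coordinate vector.

\subsection{Correlated Noise}

\begin{definition}[averaging]\label{def:avg}
Let $\alpha\in[0,1]$. The noise is \emph{$(\alpha,M)$-averaging} if there are deterministic matrices $\Gamma_0,\Gamma_1,\dots$ such that for all integers $k,s\ge0$ and $q\ge1$, and all $u>0$,
\[
\PP\Big(\Big\|\frac1q\sum_{t=s}^{s+q-1}w_{t+k}w_t\tr-\Gamma_k\Big\|_F>Mu\,q^{-\alpha/2}\Big)\le2e^{-u^2}.
\]
\end{definition}

Bounded i.i.d.\ noise is $(1,CW^2)$-averaging. Every bounded noise, random or deterministic, is $(0,2W^2)$-averaging with $\Gamma_k=0$. Thus $\alpha=0$ is the model of oblivious adversarial disturbances.

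\subsection{Background on Hellinger Distance}

Write $\Hel(p,p')=\int(\sqrt p-\sqrt{p'})^2\le2$. This quantity is subadditive over products and satisfies $\TV^2\le\Hel$. The \emph{bump} on an interval is the affine image of the density $30s^2(1-s)^2$ on $[0,1]$. The \emph{standard bump} is the one on $[-\sqrt7,\sqrt7]$; it has mean $0$ and variance $1$. The next two lemmas are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:bump}
\begin{enumerate}
\item The bump on an interval of length $\omega$ and its translate by $\Delta$ satisfy $\Hel\le10\Delta^2/\omega^2$.
\item Let $y$ have density proportional to $(1-\|y\|^2)^2$ on the unit ball of $\R^8$. Let $\Pi$ be an orthogonal projection of rank two and $\omega=1-\|\Pi y\|^2$. Given $\Pi y$, the law of $\|y\|^2$ is the bump on $[1-\omega,1]$. Moreover, $\E\,\omega^{-2}=3/2$ and $\E\,yy\tr=I/14$.
\end{enumerate}
\end{lemma}

The following is a weak form of the subadditivity inequalities in \cite{Jay09,FHQR24}.

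\begin{lemma}\label{lem:chain}
Let $\PP,\PP'$ be laws of a finite sequence, specified by transition kernels. Let $\mathcal I$ be the sum, along the realized sequence, of the squared Hellinger distances between the two kernels. Then $\TV(\PP,\PP')\le3(\E_{\PP}\,\mathcal I)^{1/3}$.
\end{lemma}

\section{Construction and Overview of Analysis}

We begin with the lower bound, which is our main result.

\begin{theorem}\label{thm:lower}
There are $A\in\R^{14\times14}$, $B\in\R^{14\times2}$, gains $K^+,K^-$, and absolute constants $c,W,M,T_0>0$ with the following properties. The matrices $A$ and $A+BK^\pm$ are nilpotent. Let $Q=I$, $R=I$ and $\K\supseteq\{K^+,K^-\}$. For every $\alpha\in[0,1]$ and $T\ge T_0$ there are three stationary $(\alpha,M)$-averaging noise processes, each with
\[
\E w_t=0,\qquad\|w_t\|\le W,\qquad\E w_tw_t\tr\succeq cI,\qquad\E w_{t+k}w_t\tr=0\ \text{ for }k\ge4,
\]
such that every cost-only learner has, on at least one of them,
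\[
R_T\ge c\,\frac{T^{(2-\alpha)/(3-\alpha)}}{\log T}.
\]
\end{theorem}

The next two results, proved in Section~\ref{sec:upper}, show that the exponent is tight and that state observations reduce it to $1/2$. Let $H=\lceil\gamma^{-1}\log(2\kappa T)\rceil$.

\begin{theorem}\label{thm:upper}
Suppose the noise is $(\alpha,M)$-averaging with $M\ge W^2$. There is a cost-only learner, given $\K,\kappa,\gamma,\alpha,M,T$, with
\[
\bar R_T\le C\kappa^6\gamma^{-2}\sqrt{d_x}\,M\,p^2H\log(2pHT)\;T^{(2-\alpha)/(3-\alpha)}.
\]
Here $p\le1+(Hd_x)^2$ if $A,B,Q,R$ are known, and $p\le(2H+1)^{d_xd_u}$ if they are not.
\end{theorem}

\begin{proposition}\label{prop:state}
Suppose $A,B,Q,R$ are known and $K_t$ may depend on $x_1,\dots,x_{t-1}$. There is a learner with $\bar R_T=\widetilde O(\sqrt T)$ for every noise bounded by $W$.
\end{proposition}

\paragraph{The system.}
We write $u_t=(v_t,r_t)$ and call $v_t$ the \emph{write} and $r_t$ the \emph{read}. Let
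\[
A=e_3e_2\tr+e_4e_3\tr,\qquad B=[\,e_2\ \ e_5\,],\qquad K^\pm x=\pm(x_1,\ x_2+x_3),
\]
where in the last formula $x_1,x_2,x_3$ are coordinates of $x$. Coordinates $2,3,4$ form a delay line for the writes. The matrices $A$ and $A+BK^\pm$ are strictly lower triangular.

We work with $R=I$ and $Q=\mathrm{diag}(I_6,NI_8)$, where the absolute constant $N\ge1$ is chosen in Lemma~\ref{lem:regret}. Until it is chosen, $c$ and $C$ do not depend on $N$. Multiplying the last eight coordinates by $\sqrt N$ gives an equivalent problem with $Q=I$ and the same $A,B,K^\pm$.

\paragraph{The noise.}
Let $L=2^S$ be the power of two with $T^{1/(3-\alpha)}\le L<2T^{1/(3-\alpha)}$. We take $T$ large, so that $S+1\le\log_2T$. For each $t\in\mathbb Z$ draw the following \emph{primitives}, all independent:
\begin{itemize}
\item uniform signs $\xi_t$ and $\zeta_t$;
\item standard bumps $g_{t,1},\dots,g_{t,4}$ and $\eta^0_t,\dots,\eta^S_t$;
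\item a vector $y_t\in\R^8$ distributed as in Lemma~\ref{lem:bump}.
\end{itemize}
For a sequence $f$ let $(\Av_jf)_t=2^{-j}\sum_{i=0}^{2^j-1}f_{t-i}$. The \emph{drift} is
\[
\psi_t=\sum_{j=0}^S\lambda_j(\Av_j\eta^j)_t,\qquad\lambda_j=\frac{2^{j(1-\alpha)/2}}{\Lambda},\qquad\Lambda=11\log_2T .
\]
The noise has one parameter, $|\theta|\le1/20$. With $\clip$ denoting projection onto $[-1,1]$, set
\begin{align*}
o_t&=\psi_t-2\theta\xi_{t-3}g_{t,3},\qquad z_t=\zeta_t\sqrt{2+\clip(o_t)},\qquad\tau_t=3\xi_{t-1}+\xi_{t-2},\\
\nu_t&=\big(\xi_t,\ \sqrt2g_{t,1}+g_{t,2},\ -g_{t,2},\ g_{t,3},\ 4g_{t,4},\ z_t,\ y_t\big)\in\R^{14},\\
w_t&=\nu_{t+1}-A\nu_t+\theta\xi_{t-2}e_4-2\tau_te_5 .
\end{align*}
Let $\F_t$ be generated by the seed and the primitives of index at most $t$. Then
\begin{equation}\label{eq:fresh}
\E[\nu_t\mid\F_{t-1}]=0,\qquad\E[\nu_t\nu_t\tr\mid\F_{t-1}]\succeq cI,\qquad\|\nu_t\|\le C .
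\end{equation}
By induction, for all $t\ge1$,
\begin{equation}\label{eq:state}
x_t=m_t+\nu_t,\qquad m_t=\big(0,\ v_{t-1},\ v_{t-2},\ v_{t-3}+\theta\xi_{t-3},\ r_{t-1}-2\tau_{t-1},\ 0,\dots,0\big),
\end{equation}
with the conventions $v_0=r_0=0$, $v_{-1}=-\nu_{0,2}$ and $v_{-2}=-\nu_{0,3}$. Both $m_t$ and $K_t$ are $\F_{t-1}$-measurable.

The fifth coordinate rewards a read close to $\tau_t$. The sign $\xi_{t-1}$ in this target is present in $x_t$ only if an input stored it. The gain $K^\sigma$, for $\sigma=\pm1$, writes $\sigma\xi_t$ and reads $\xi_{t-1}+\xi_{t-2}+\sigma\sqrt2g_{t,1}$. The fourth coordinate adds $2\theta\sigma$ to its cost, and the drift in $z_t^2$ hides this term. The vector $y_t$ blurs the cost observations.

\paragraph{Outline of the proof.}
Let $k_t,l_t\in\R^{14}$ be the rows of $K_t$, and put $a_t=k_{t,1}$ and $b_t=l_{t,2}$. The learner's \emph{convention} is $\sigma_t=1$ if $a_t\ge0$ and $\sigma_t=-1$ otherwise, with $\sigma_0=1$. Its \emph{deviation} is the $\F_{t-1}$-measurable quantity
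\[
D_t=\|k_t-\sigma_te_1\|^2+\|l_t-\sigma_{t-1}(e_2+e_3)\|^2+\ip{k_t}{m_t}^2+\delta_t^2,\qquad\delta_t=\ip{l_t}{m_t}-\xi_{t-1}-\xi_{t-2}.
\]
We set $D_t=1$ for $t\le0$. By \eqref{eq:fresh} and \eqref{eq:state}, for $t\ge1$,
\begin{equation}\label{eq:path}
|v_t-\sigma_t\xi_t|\le C\sqrt{D_t},\qquad\|u_t\|\le C\big(1+\sqrt{D_t}\big).
\end{equation}
Let $n=T-3$ and $\mathcal D_\theta=\E_\theta\sum_{t=1}^nD_t$. The first lemma says that adaptivity cannot improve appreciably on $K^\pm$, and that every deviation is paid for.

\begin{lemma}[deviation cost]\label{lem:regret}
There is an absolute constant $N$ such that every cost-only learner satisfies, under parameter $\theta$,
\[
R_T\ge c\,\mathcal D_\theta+4|\theta|\,\E_\theta\#\{1\le t\le n:\theta\sigma_t>0\}-C(1+\theta^2T).
\]
\end{lemma}

Next, each change of convention forces a deviation of constant size.

\begin{lemma}[switching cost]\label{lem:switch}
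The number $N_{\rm sw}=\#\{2\le t\le n:\sigma_t\ne\sigma_{t-1}\}$ is at most $2+C\sum_{t=1}^nD_t$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:cost}. In Section~\ref{sec:info} we show that a learner that deviates little also learns little about $\theta$.

\begin{lemma}[information]\label{lem:info}
Let $P_\theta$ be the law of $(\sigma_1,\dots,\sigma_n)$ under parameter $\theta$. Then
\[
\TV(P_0,P_\theta)^3\le C\Big[\theta^2\Lambda^2L^\alpha\Big(S(1+\mathcal D_0)+\frac TL\Big)+\theta^4T+\frac1T\Big].
\]
\end{lemma}

The last ingredient is a routine verification, given in Appendix~\ref{app:tech}.

\begin{lemma}[admissibility]\label{lem:noise}
For every $|\theta|\le1/20$, the noise has the properties listed in Theorem~\ref{thm:lower}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon=\varepsilon_0/(L\log T)$ for a small absolute constant $\varepsilon_0$, and consider $\theta\in\{-\varepsilon,0,\varepsilon\}$. As $T$ grows, $\varepsilon T\to\infty$ and $\varepsilon^4T\to0$, uniformly in $\alpha$. Suppose that a learner has $R_T\le\varepsilon T/2$ in all three cases. Lemma~\ref{lem:regret} at $\theta=0$ gives $1+\mathcal D_0\le C\varepsilon T$. Since $TL^{\alpha-3}\le1$, Lemma~\ref{lem:info} gives
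\[
\TV(P_0,P_{\pm\varepsilon})^3\le C\varepsilon_0^2L^{\alpha-2}\cdot\frac TL+o(1)\le C\varepsilon_0^2+o(1).
\]
Choose $\varepsilon_0$, and then $T_0$, so that both distances are at most $1/4$. With $N_+=\#\{1\le t\le n:\sigma_t=1\}$ we obtain
\[
\E_\varepsilon N_++\E_{-\varepsilon}(n-N_+)\ge n\big(1-\TV(P_\varepsilon,P_{-\varepsilon})\big)\ge n/2 .
\]
By Lemma~\ref{lem:regret}, one of $\theta=\pm\varepsilon$ has $R_T\ge\varepsilon n-C(1+\varepsilon^2T)$. For large $T$ this exceeds $\varepsilon T/2$, a contradiction. Finally, $\varepsilon T/2\ge\varepsilon_0T^{(2-\alpha)/(3-\alpha)}/(4\log T)$.
\end{proof}

\section{Switching Cost Analysis}\label{sec:cost}

In this section $\theta$ is fixed. We first bound what the cost $c_t$ reveals about the sign $\xi_t$. We then bound the value of that knowledge in the next round, and compare it with the price of obtaining it.

\subsection{Leakage of the Stored Sign}

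Let $\Pi_t$ be a rank-two orthogonal projection of $\R^8$, chosen as a measurable function of $K_t$, whose range contains the last eight entries of $k_t$ and of $l_t$. Then $u_t$ depends on $y_t$ only through $\Pi_ty_t$. Put $\omega_t=1-\|\Pi_ty_t\|^2$.

Let $\G_t^-$ be generated by $\F_{t-1}$, by $\Pi_ty_t$, and by the primitives of index $t$ other than $\xi_t$ and $y_t$. Let $\G_t$ be generated by $\G_t^-$ and $c_t$. Then $K_{t+1}$ is $\G_t$-measurable. Define $\mu_t=\E[\xi_t\mid\G_t]$.

\begin{lemma}[leakage]\label{lem:leak}
For $t\ge1$ we have $\E[\mu_t^2\mid\F_{t-1}]\le CD_t/N$.
\end{lemma}

\begin{proof}
The vector $u_t-\xi_tK_te_1$ and coordinates $2,\dots,6$ of $x_t$ are $\G_t^-$-measurable, and $\xi_t^2=1$. Hence, up to a $\G_t^-$-measurable term, $c_t$ equals $2\xi_tX_t+N\|y_t\|^2$, where
\[
X_t=a_t(v_t-a_t\xi_t)+l_{t,1}(r_t-l_{t,1}\xi_t)
\]
is $\G_t^-$-measurable. By \eqref{eq:path}, $X_t^2\le C(D_t+D_t^2)$.

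Given $\G_t^-$, the sign $\xi_t$ is uniform and $N\|y_t\|^2$ is an independent bump on an interval of length $N\omega_t$. Let $p_\pm$ be the conditional densities of $c_t$ given $\xi_t=\pm1$. Bayes' rule and Lemma~\ref{lem:bump} give
\[
\E[\mu_t^2\mid\G_t^-]=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\Hel(p_+,p_-)\le\frac{160X_t^2}{N^2\omega_t^2}.
\]
Since $\E[\omega_t^{-2}\mid\F_{t-1}]=3/2$, we get $\E[\mu_t^2\mid\F_{t-1}]\le\min\{1,C(D_t+D_t^2)/N^2\}$. The claim follows from $\min\{1,s^2\}\le s$ for $s\ge0$.
\end{proof}

For $t\ge2$, the sign $\xi_{t-1}$ reaches the read through coordinates $2$ and $5$, with total coefficient
\[
\pi_t=a_{t-1}b_t+l_{t-1,1}\,l_{t,5}.
\]

\begin{lemma}[value of leakage]\label{lem:read}
For $t\ge2$,
\begin{align}
\E[(\delta_t-2\xi_{t-1})^2\mid\G_{t-1}]&\ge8-4\min\{|\pi_t|,3\}+\tfrac12\E[\delta_t^2\mid\G_{t-1}]-12\mu_{t-1}^2,\label{eq:read1}\\
\min\{(\pi_t-1)^2,1\}&\le\E[\delta_t^2\mid\G_{t-1}]+\mu_{t-1}^2.\label{eq:read2}
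\end{align}
\end{lemma}

\begin{proof}
Write $\beta=\pi_t-1$, $\mu=\mu_{t-1}$, $s=1-\mu^2$ and $\bar\delta=\E[\delta_t\mid\G_{t-1}]$. By \eqref{eq:state}, both $\beta$ and $\delta_t-\beta\xi_{t-1}$ are $\G_{t-1}$-measurable. The conditional variance of $\xi_{t-1}$ is $s$, so
\[
\E[\delta_t^2\mid\G_{t-1}]=\bar\delta^2+s\beta^2,\qquad\E[\xi_{t-1}\delta_t\mid\G_{t-1}]=\mu\bar\delta+s\beta .
\]
As $\min\{\beta^2,1\}\le s\beta^2+\mu^2$, this proves \eqref{eq:read2}. The left side of \eqref{eq:read1} equals
\[
4+\tfrac12\E[\delta_t^2\mid\G_{t-1}]+\big(\tfrac12\bar\delta^2-4\mu\bar\delta\big)+s\big(\tfrac12\beta^2-4\beta\big).
\]
The first bracket is at least $-8\mu^2$. The second is at least $-8$ and at least $4-4|\pi_t|$, hence at least $4-4\min\{|\pi_t|,3\}$. After multiplication by $s$ it is at least $4-4\mu^2-4\min\{|\pi_t|,3\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}

We use an elementary inequality, proved in Appendix~\ref{app:tech}.

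\begin{lemma}\label{lem:well}
Let $\Psi(a,b)=2a^2+2b^2-4\min\{|ab|,3\}$. Let $\sigma=1$ if $a\ge0$ and $\sigma=-1$ otherwise. Then $\Psi\ge0$ and
\[
(a-\sigma)^2+(b-\sigma)^2\le C\big[\Psi(a,b)+\min\{(ab-1)^2,1\}\big].
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
We may assume that the expected total cost is finite. By \eqref{eq:fresh}, $\E\|u_t\|^2\ge\E\|K_tm_t\|^2+c\,\E\|K_t\|_F^2$. Hence $\mathcal D_\theta<\infty$, and all expectations below are finite.

\emph{Step 1: rewriting the cost.}
Let $J_0=\E\,\nu_t\tr Q\nu_t$, which does not depend on $t$. Then $\E c_t=J_0+\E\|m_t\|^2+\E\|u_t\|^2$. By \eqref{eq:state}, for $1\le t\le n$ the input $u_t$ contributes to $\sum_{s=1}^T(\|m_s\|^2+\|u_s\|^2)$ the amount
\[
3v_t^2+(v_t+\theta\xi_t)^2+r_t^2+(r_t-2\tau_t)^2=2Z_t+2\theta\xi_tv_t+\theta^2+2\tau_t^2,\qquad Z_t=2v_t^2+(r_t-\tau_t)^2 .
\]
The remaining contributions are nonnegative. As $\E\tau_t^2=10$ and $\E\xi_tv_t=\E a_t$,
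\[
\E\sum_{t=1}^Tc_t\ge TJ_0+n(20+\theta^2)+2\sum_{t=1}^n\E[Z_t+\theta a_t].
\]
Under $K^\sigma$ and for $t\ge3$ we have $v_t=\sigma\xi_t$ and $r_t-\tau_t=-2\xi_{t-1}+\sigma\sqrt2g_{t,1}$, so $\E Z_t=8$. Thus $J(K^\sigma)=J_0+36+\theta^2+2\theta\sigma$, and
\begin{equation}\label{eq:reg}
R_T\ge2\sum_{t=1}^n\E[Z_t-8]+2\sum_{t=1}^n\E\big[\theta a_t+|\theta|\big]-C .
\end{equation}

\emph{Step 2: pairing each write with the next read.}
Define
\begin{align*}
U_t&=\E[(v_t-a_t\xi_t)^2\mid\F_{t-1}]\ \ge\ \ip{k_t}{m_t}^2+c\|k_t-a_te_1\|^2,\\
V_t&=l_{t,1}^2+(b_t-l_{t,3})^2+l_{t,4}^2+16\,l_{t,5}^2+\E[z_t^2\mid\F_{t-1}]\,l_{t,6}^2+\tfrac1{14}\textstyle\sum_{i\ge7}l_{t,i}^2 .
\end{align*}
The conditional mean of $r_t-\tau_t$ is $\delta_t-2\xi_{t-1}$, and its conditional variance is $2b_t^2+V_t$. Therefore
\[
\E[Z_t\mid\F_{t-1}]=2a_t^2+2U_t+2b_t^2+V_t+(\delta_t-2\xi_{t-1})^2 .
\]
We apply \eqref{eq:read1} for $2\le t\le n$, and use
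\[
4\min\{|\pi_t|,3\}\le4\min\{|a_{t-1}b_t|,3\}+\tfrac12\big(l_{t-1,1}^2+16\,l_{t,5}^2\big).
\]
The last terms sum to at most $\frac12\sum_{t=1}^nV_t$. This gives
\begin{equation}\label{eq:Z}
\sum_{t=1}^n\E Z_t\ge8(n-1)+\E Y-12\sum_{t=1}^n\E\mu_t^2,
\end{equation}
where $Y$ is the following sum of nonnegative terms:
\[
Y=2a_n^2+2b_1^2+(\delta_1-2\xi_0)^2+\sum_{t=1}^n\big(2U_t+\tfrac12V_t\big)+\sum_{t=2}^n\big(\Psi(a_{t-1},b_t)+\tfrac12\delta_t^2\big).
\]

\emph{Step 3: $Y$ controls the deviations.}
From the definitions and $z_t^2\ge1$,
\[
D_t\le C\big[U_t+V_t+\delta_t^2+(a_t-\sigma_t)^2+(b_t-\sigma_{t-1})^2\big].
\]
For $t\ge2$, inequality \eqref{eq:read2} gives
\begin{align*}
\min\{(a_{t-1}b_t-1)^2,1\}&\le2\min\{(\pi_t-1)^2,1\}+2|l_{t-1,1}l_{t,5}|\\
&\le2\E[\delta_t^2\mid\G_{t-1}]+2\mu_{t-1}^2+V_{t-1}+V_t .
\end{align*}
With Lemma~\ref{lem:well}, this bounds $(a_{t-1}-\sigma_{t-1})^2+(b_t-\sigma_{t-1})^2$ for $2\le t\le n$. The three remaining terms $(a_n-\sigma_n)^2$, $(b_1-\sigma_0)^2$ and $\delta_1^2$ are at most $C(1+Y)$. Summing over $t$,
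\[
\mathcal D_\theta\le C\Big(1+\E Y+\sum_{t=1}^n\E\mu_t^2\Big).
\]

\emph{Step 4: absorbing the leakage.}
The last display, \eqref{eq:Z} and Lemma~\ref{lem:leak} give
\[
\sum_{t=1}^n\E[Z_t-8]\ge\Big(2c_1-\frac{C_1}N\Big)\mathcal D_\theta-C
\]
for absolute constants $c_1,C_1>0$ that do not depend on $N$. Fix $N=\max\{1,C_1/c_1\}$. Since $|a_t-\sigma_t|\le\sqrt{D_t}$,
\[
\theta a_t+|\theta|\ge2|\theta|\mathbf 1\{\theta\sigma_t>0\}-\frac{c_1}2D_t-\frac{\theta^2}{2c_1}.
\]
Substituting both bounds into \eqref{eq:reg} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:switch}}

\begin{proof}
Let $4\le t\le n$, suppose $\sigma_{t-1}\ne\sigma_{t-2}$, and put $s=D_{t-3}+\dots+D_t$. We claim that $s\ge c$. We may assume $s\le1$, in which case $\|m_t\|\le C$ by \eqref{eq:path}. Using \eqref{eq:path} again,
\[
\ip{l_t}{m_t}=\sigma_{t-1}(v_{t-1}+v_{t-2})+O(\sqrt s)=\xi_{t-1}-\xi_{t-2}+O(\sqrt s).
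\]
So $\delta_t=-2\xi_{t-2}+O(\sqrt s)$. As $|\delta_t|\le\sqrt s$, the claim follows. Summing over $t$ accounts for every switch except possibly those at times $2$ and $n$.
\end{proof}

\section{Information Analysis}\label{sec:info}

The costs are exact functions of a hidden state, and the learner can amplify any coordinate of that state. Their likelihood is hard to handle directly. We instead reveal a larger transcript, in which $\theta$ only translates the conditional law of each new observation.

\subsection{An Augmented Transcript}

Let $h_t=\sigma_{t-3}$ for $t\ge4$ and $h_t=0$ for $t\le3$. For a learner that does not deviate, $\theta$ shifts $c_t$ by about $2\theta h_t$. We split this shift among the scales of the drift. Let
\[
f^j_t=\tfrac12(h_t-h_{t-2^j})\quad\text{for }0\le j<S,\qquad f^S_t=h_t .
\]
For $j<S$ we have $\Av_jf^j=\Av_jh-\Av_{j+1}h$, so
\begin{equation}\label{eq:tele}
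\sum_{j=0}^S\Av_jf^j=h .
\end{equation}
For $j<S$ we also have $\sum_{t\le n}(f^j_t)^2\le\sum_{t\le n}|f_t^j|\le2^{j-1}\sum_{t\le n}|h_t-h_{t-1}|\le2^j(1+N_{\rm sw})$. Hence
\begin{equation}\label{eq:energy}
\sum_{j=0}^S\sum_{t=1}^n\frac{(f^j_t)^2}{\lambda_j^2}\le\Lambda^2L^\alpha\Big(S(1+N_{\rm sw})+\frac TL\Big).
\end{equation}

Rounds with a large gain on coordinate $4$ or $6$ are treated separately. Let
\[
\chi_t=\mathbf 1\{\|K_te_4\|^2+\|K_te_6\|^2\le1\},\qquad\text{so that}\qquad1-\chi_t\le\|K_te_4\|^2+\|K_te_6\|^2\le D_t .
\]
The transcript starts with the seed and all primitives of index at most $0$. Each round $t=1,\dots,n$ then appends three observations, in this order:
\begin{enumerate}
\item[(a)] $\xi_t$, $\zeta_t$, $\Pi_ty_t$, the numbers $\tilde\eta^j_t=\eta^j_t+2\theta f^j_t/\lambda_j$ for $1\le j\le S$, and
\[
\tilde x_t=\big(x_{t,2},\ x_{t,3},\ x_{t,4}-\chi_t\theta\xi_{t-3},\ x_{t,5}\big);
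\]
\item[(b)] $\tilde o_t=o_t+2\theta\chi_t(h_t+\xi_{t-3}g_{t,3})$;
\item[(c)] the cost $c_t$.
\end{enumerate}
For $t\le0$ put $\tilde\eta^j_t=\eta^j_t$. The transcript before round $t$ determines $K_t,\sigma_t,\Pi_t,\chi_t,h_t$ and $f^j_t$, without reference to $\theta$.

Given $\theta$, the transcript also determines the first six coordinates of each state, and each input, by the recursion
\begin{align*}
x_{t,4}(\theta)&=\tilde x_{t,4}+\chi_t\theta\xi_{t-3},&
g_{t,3}(\theta)&=x_{t,4}(\theta)-v_{t-3}(\theta)-\theta\xi_{t-3},\\
o_t(\theta)&=\tilde o_t-2\theta\chi_t\big(h_t+\xi_{t-3}g_{t,3}(\theta)\big),&
z_t(\theta)&=\zeta_t\sqrt{2+\clip(o_t(\theta))},
\end{align*}
\[
u_t(\theta)=K_t\big(\xi_t,\ \tilde x_{t,2},\ \tilde x_{t,3},\ x_{t,4}(\theta),\ \tilde x_{t,5},\ z_t(\theta),\ \Pi_ty_t\big).
\]
Here the entries of $\tilde x_t$ are indexed by $2,\dots,5$. These formulas make sense for every transcript and every $\theta$. For a transcript drawn under parameter $0$, we write $\Delta$ for the value of a quantity decoded with $\theta$ minus its value decoded with $0$. The deviations $D_t$ below are those of the true run, under parameter $0$.

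\begin{lemma}\label{lem:decode}
Almost surely under parameter $0$, for $1\le t\le n$,
\[
|g_{t,3}(\theta)|\le4,\qquad|\Delta o_t|\le10|\theta|\chi_t,\qquad\|\Delta u_t\|\le6|\theta|\chi_t\min\{1,\sqrt{D_t}\}.
\]
\end{lemma}

\begin{proof}
We use induction on $t$, noting that $\Delta v_s=0$ for $s\le0$. Since $|\Delta v_{t-3}|\le6|\theta|$, we have $|g_{t,3}(\theta)|\le\sqrt7+7|\theta|\le4$. This gives the second bound, and so $|\Delta z_t|\le5|\theta|\chi_t$. The third bound follows from $\Delta u_t=\chi_t\theta\xi_{t-3}K_te_4+\Delta z_tK_te_6$, the Cauchy--Schwarz inequality and the definition of $\chi_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}

\begin{proof}
The initial part of the transcript has the same law for all $\theta$. We bound the Hellinger distances between the kernels under $0$ and $\theta$, along a transcript drawn under $0$. Write $D_t^+=D_{t-3}+\dots+D_t$.

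\emph{Observation (a).}
Given the past, $\xi_t,\zeta_t,\Pi_ty_t,\tilde x_t$ and the $\tilde\eta^j_t$ are independent. The laws of the first three do not involve $\theta$. Each $\tilde\eta^j_t$ is a standard bump translated by $2\theta f_t^j/\lambda_j$. By \eqref{eq:state}, $\tilde x_t$ is a translate of a fixed invertible linear image of $(g_{t,1},\dots,g_{t,4})$. The two translations differ by
\[
\big(\Delta v_{t-1},\ \Delta v_{t-2},\ \Delta v_{t-3}+(1-\chi_t)\theta\xi_{t-3},\ \Delta r_{t-1}\big).
\]
Lemmas~\ref{lem:bump} and~\ref{lem:decode} give
\[
\Hel_{t,\rm a}\le C\theta^2D_t^++C\theta^2\sum_{j=1}^S(f^j_t)^2/\lambda_j^2 .
\]

\emph{Observation (b).}
By \eqref{eq:tele}, under parameter $\theta$,
\[
\tilde o_t=\lambda_0\eta^0_t+\sum_{j=1}^S\lambda_j(\Av_j\tilde\eta^j)_t+2\theta f^0_t-2\theta(1-\chi_t)\big(h_t+\xi_{t-3}g_{t,3}(\theta)\big).
\]
The bump $\eta_t^0$ is independent of the preceding transcript, and the other terms are functions of that transcript and $\theta$. Since $\lambda_0=1/\Lambda$,
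\[
\Hel_{t,\rm b}\le C\theta^2(f^0_t)^2/\lambda_0^2+C\theta^2\Lambda^2D_t .
\]

\emph{Observation (c).}
We have $c_t=\sum_{i\le6}x_{t,i}^2+\|u_t\|^2+N\|y_t\|^2$. Given the preceding transcript, the last term is a bump on an interval of length $N\omega_t$. The two kernels are thus translates of one another by
\[
s_t=\Delta(x_{t,4}^2)+\Delta(z_t^2)+\Delta(\|u_t\|^2).
\]
If $\chi_t=0$ then $s_t=0$. Suppose $\chi_t=1$ and $|\psi_t|\le1/2$. Then $o_t(0)=\psi_t$ and $|\Delta o_t|\le1/2$, so neither decoding is clipped. Using $\tilde x_{t,4}=v_{t-3}(\theta)+g_{t,3}(\theta)$,
\begin{align*}
\Delta(x_{t,4}^2)+\Delta(z_t^2)&=2\theta\xi_{t-3}\tilde x_{t,4}+\theta^2-2\theta\big(h_t+\xi_{t-3}g_{t,3}(\theta)\big)\\
&=2\theta\big(\xi_{t-3}v_{t-3}(\theta)-h_t\big)+\theta^2 .
\end{align*}
By \eqref{eq:path} and Lemma~\ref{lem:decode}, the last bracket has magnitude at most $C\sqrt{D_{t-3}}$. This also holds for $t\le3$, where $D_{t-3}=1$. The same two bounds give
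\[
\big|\Delta(\|u_t\|^2)\big|\le C|\theta|\min\{1,\sqrt{D_t}\}\big(1+\sqrt{D_t}\big)\le C|\theta|\sqrt{D_t}.
\]
In all cases, therefore,
\[
\Hel_{t,\rm c}\le C\big(\theta^2D_t^++\theta^4\big)\omega_t^{-2}+2\cdot\mathbf 1\{|\psi_t|>1/2\}.
\]
Here $D_t^+$ is $\F_{t-1}$-measurable and $\E[\omega_t^{-2}\mid\F_{t-1}]=3/2$. The squared coefficients of the bumps in $\psi_t$ sum to $\sum_j\lambda_j^22^{-j}\le(S+1)/\Lambda^2$. Hoeffding's inequality then gives
\[
\PP(|\psi_t|>1/2)\le2\exp\Big(-\frac{\Lambda^2}{56(S+1)}\Big)\le\frac2{T^2}.
\]

We now sum over $t$ and take expectations under parameter $0$. By \eqref{eq:energy} and Lemma~\ref{lem:switch},
\[
\E_0\sum_{t=1}^n\big(\Hel_{t,\rm a}+\Hel_{t,\rm b}+\Hel_{t,\rm c}\big)\le C\Big[\theta^2\Lambda^2L^\alpha\Big(S(1+\mathcal D_0)+\frac TL\Big)+\theta^4T+\frac1T\Big].
\]
The sequence $(\sigma_t)$ is the same function of the transcript for every $\theta$, so Lemma~\ref{lem:chain} completes the proof.
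\end{proof}

\section{Upper Bound Analysis}\label{sec:upper}

We return to a general system, and the notation of the construction is no longer in force. We play gains in blocks, as in \cite{ADT12}, and reduce to a linear bandit. As in \cite{HK11}, the aim is to pay for the fluctuations of the losses and not for their size.

\subsection{Reduction to Linear Losses}

Let $G=18\kappa^6W^2/\gamma^2$. With $w_t=0$ for $t<0$, define the truncated cost
\[
\hat c_t(K)=\sum_{j,j'=0}^{H-1}w_{t-1-j}\tr\,\Phi_{jj'}(K)\,w_{t-1-j'},\qquad\Phi_{jj'}(K)=\big((A+BK)^j\big)\tr(Q+K\tr RK)(A+BK)^{j'} .
\]

\begin{lemma}\label{lem:trunc}
Suppose that gains from $\K$ are each played for at least $H$ rounds before a switch. Then $c_t\le G$, and $0\le\hat c_t\le G$ on $\K$. If $K$ is played in rounds $\max\{1,t-H\},\dots,t$, then $|c_t-\hat c_t(K)|\le G/T$.
\end{lemma}

\begin{proof}
We have $\kappa(1-\gamma)^H\le1/(2T)$. By induction, the state has norm at most $2\kappa W/\gamma$ at each switch, and at most $X=3\kappa^2W/\gamma$ at all times. So $c_t\le2\kappa^2X^2=G$. Next, $\hat c_t(K)$ is the cost at the state $\hat x=\sum_{j<H}(A+BK)^jw_{t-1-j}$, and $\|\hat x\|\le X$. Under the last hypothesis $\|x_t-\hat x\|\le X/(2T)$, so the two costs differ by at most $2\kappa^2\cdot2X\cdot X/(2T)=G/T$.
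\end{proof}

Let $\mathcal V$ be a linear space of continuous functions on $\K$ that contains the constants and all entries of the matrices $\Phi_{jj'}$, and let $p=\dim\mathcal V$. For a known system we take the span of these functions. For an unknown system we take all polynomials of degree at most $2H$ in the entries of $K$. This gives the bounds on $p$ in Theorem~\ref{thm:upper}.

Choose $K^1,\dots,K^p\in\K$ to maximize the absolute determinant of the evaluations of a basis of $\mathcal V$; this is a barycentric spanner \cite{AK08}. By Cramer's rule there is a map $\phi:\K\to[-1,1]^p$ with
\[
F(K)=\sum_{j=1}^p\phi_j(K)F(K^j)\qquad\text{for all }F\in\mathcal V .
\]
Choose $\mathcal N\subseteq\K$ of size at most $(2pT)^p$ so that $\phi(\mathcal N)$ is a $1/(pT)$-net of $\phi(\K)$ in the maximum norm. Then each $K\in\K$ has some $K'\in\mathcal N$ with $|\hat c_t(K)-\hat c_t(K')|\le G/T$ for all $t$.

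We need the linear bandit bound of \cite{BCK12}, with a small allowance for error. A proof is in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:exp2}
Let $\mathcal A$ be a finite set with features $\phi:\mathcal A\to\R^p$. Let $\ell_1,\dots,\ell_m:\mathcal A\to[-1,1]$ be linear in $\phi$ and fixed in advance. Suppose that playing $K$ in step $i$ returns a number in $[-1,1]$ within $1/m$ of $\ell_i(K)$. There is an algorithm with expected regret at most $7\sqrt{mp\log(3|\mathcal A|)}$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Blocked cost-only learner}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{set} $L=\lceil T^{1/(3-\alpha)}\rceil$ and $\epsilon=18\kappa^6\gamma^{-2}\sqrt{d_x}\,ML^{-\alpha/2}\sqrt{\log(2H^2T^2)}$
\State \textbf{split} time into blocks of $H+L$ rounds; let $Y_i$ be the mean cost in the last $L$ rounds of block $i$
\State \textbf{play} $K^j$ in block $j$, for $j=1,\dots,p$
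\State \textbf{set} $\hat F(K)=\sum_j\phi_j(K)Y_j$, \ $F_0=\min_{\mathcal N}\hat F$, \ $\mathcal A=\{K\in\mathcal N:\hat F(K)\le F_0+6p\epsilon\}$
\For{each remaining full block $i$}
\State \textbf{play} the gain chosen by the algorithm of Lemma~\ref{lem:exp2} on $\mathcal A$
\State \textbf{feed} it the loss $\clip\big((Y_i-F_0)/(10p\epsilon)\big)$
\EndFor
\State \textbf{keep} the last gain in any leftover rounds
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We analyze Algorithm~\ref{alg:main}. For $i\ge1$, let $F_i\in\mathcal V$ be the mean of $\hat c_t$ over the last $L$ rounds of block $i$. It is linear in $H^2$ empirical autocovariances. Replacing these by the corresponding $\Gamma_k$ or $\Gamma_k\tr$ gives a function $\bar F\in\mathcal V$ that does not depend on $i$. We have $\sum_{j,j'}\|\Phi_{jj'}(K)\|_F\le2\sqrt{d_x}\kappa^4/\gamma^2$. By Definition~\ref{def:avg} and a union bound, with probability at least $1-1/T$,
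\[
|F_i(K)-\bar F(K)|\le\epsilon\qquad\text{for all blocks }i\text{ and all }K\in\K .
\]
Condition on a noise sequence with this property. This fixes $\hat F$, $\mathcal A$ and all the $F_i$.

Since $G/T\le\epsilon L/T\le\epsilon$, Lemma~\ref{lem:trunc} gives $|\hat F-\bar F|\le2p\epsilon$, and so $|F_i-\hat F|\le3p\epsilon$. In every block, then, each gain in $\mathcal N\setminus\mathcal A$ is worse than the minimizer of $\hat F$, which lies in $\mathcal A$. On $\mathcal A$ we have $|F_i-F_0|\le9p\epsilon$. Hence no loss is clipped, and Lemma~\ref{lem:exp2} applies with $\ell_i=(F_i-F_0)/(10p\epsilon)$ and $m\le T/L$.

We charge $G$ per round to the first $p$ blocks, to the leftover rounds, and to the first $H$ rounds of each block. The failure event, the net, and the truncation errors of the learner and of the comparator cost at most $G$ each. Thus
\[
\bar R_T\le G\Big[(p+1)(H+L)+\frac{HT}L+4\Big]+70\,p\,\epsilon L\sqrt{\frac TL\,p\log(3|\mathcal N|)} .
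\]
The theorem follows because $\log(3|\mathcal N|)\le Cp\log(2pT)$, and each of $L$, $T/L$ and $\sqrt{TL^{1-\alpha}}$ is at most $2T^{(2-\alpha)/(3-\alpha)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:state}}

\begin{proof}
Before round $t$ the learner can recover $w_0,\dots,w_{t-2}$, and hence the functions $\hat c_1,\dots,\hat c_{t-1}$. Use blocks of length $H$, and treat $\mathcal N$ as a set of experts whose losses are the block means of $\hat c_t/G$. Over $m$ steps with losses in $[0,1]$, the algorithm of \cite{GVW10} has expected regret and expected number of switches $O(\sqrt{m\log|\mathcal N|})$. By Lemma~\ref{lem:trunc}, a block that begins with a switch costs at most $GH$, and in all other blocks $|c_t-\hat c_t(K_t)|\le G/T$. Therefore $\bar R_T\le CG\big(H+\sqrt{HT\log|\mathcal N|}\big)=\widetilde O(\sqrt T)$.
\end{proof}

\appendix
\section{Technical Lemmas}\label{app:tech}

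\subsection{Hellinger Estimates}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
The function $\varphi(s)=\sqrt{30}\,s(1-s)\mathbf 1\{0\le s\le1\}$ is absolutely continuous and has $\|\varphi'\|_2^2=10$. So $\|\varphi(\cdot-\Delta)-\varphi\|_2^2\le10\Delta^2$, and the first part follows by scaling.

For the second part, use polar coordinates in the six-dimensional kernel of $\Pi$. The joint density of $\Pi y$ and $s=\|y\|^2-\|\Pi y\|^2$ is proportional to $s^2(\omega-s)^2$ for $0\le s\le\omega$. This gives the conditional law. Integrating out $s$ shows that $\omega$ has density $6\omega^5$ on $[0,1]$. Thus $\E\,\omega^{-2}=3/2$ and $\E\|\Pi y\|^2=1/7$, and the covariance follows by rotation invariance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $\rho>0$. The distance between the kernels at step $i$ is a function of the first $i-1$ observations. Let $\PP''$ use the kernel of $\PP'$ at step $i$ if the sum of squared distances up to and including step $i$ is at most $\rho$, and the kernel of $\PP$ otherwise. Along every path, the squared distances between the kernels of $\PP$ and $\PP''$ sum to at most $\rho$.

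The affinity $\int\sqrt{pp'}$ equals $1-\Hel/2$. Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that $\PP$ and $\PP''$ have affinity at least $1-\rho/2$. So $\TV(\PP,\PP'')\le\sqrt\rho$. The laws $\PP'$ and $\PP''$ agree on subsets of $\{\mathcal I\le\rho\}$, whence
\[
\TV(\PP',\PP'')\le\PP''(\mathcal I>\rho)\le\E_{\PP}\,\mathcal I/\rho+\sqrt\rho .
\]
Take $\rho=(\E_{\PP}\,\mathcal I)^{2/3}$, or let $\rho\to0$ if this is zero.
\end{proof}

\subsection{Quadratic Growth}

\begin{proof}[Proof of Lemma~\ref{lem:well}]
We have $\Psi(a,b)=2(|a|-|b|)^2+4(|ab|-3)_+\ge0$. The number $q=\sqrt{|ab|}$ lies between $|a|$ and $|b|$, so
\[
(|a|-1)^2+(|b|-1)^2\le2(|a|-|b|)^2+4(q-1)^2 .
\]
If $q\le2$ then $(q-1)^2\le\min\{(ab-1)^2,1\}$. If $q>2$ then $(q-1)^2\le|ab|-3$. It remains to restore the signs. Always $(a-\sigma)^2=(|a|-1)^2$. If $ab>0$ then $(b-\sigma)^2=(|b|-1)^2$. Otherwise $(b-\sigma)^2\le2(|b|-1)^2+8$, and $\min\{(ab-1)^2,1\}=1$.
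\end{proof}

\subsection{Properties of the Noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The noise is a bounded, time-invariant function of i.i.d.\ primitives, so it is stationary. It satisfies $\E[w_t\mid\F_{t-3}]=0$, and $w_t$ is $\F_{t+1}$-measurable. Hence it has zero mean and is uncorrelated at lags $k\ge4$. Since $w_t-\nu_{t+1}$ is $\F_t$-measurable, \eqref{eq:fresh} gives $\E w_tw_t\tr\succeq cI$.

Let $\Gamma_k=\E w_kw_0\tr$. We show that each entry $(i,i')$ of the centered average in Definition~\ref{def:avg} is sub-Gaussian with variance proxy $Cq^{-\alpha}$. A union bound over the entries then gives an absolute $M$. The sixth coordinate of $w_t$ is $z_{t+1}$. The other coordinates depend only on $\xi_s,g_{s,\cdot},y_s$ with $t-2\le s\le t+1$. There are three cases.

If $i,i'\ne6$, each time index affects at most eight summands, and at most $2(q+3)$ indices matter. McDiarmid's inequality gives the proxy $C/q$.

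If $i=i'=6$ and $k=0$, the summands are $2+\clip(o_{t+1})$. Changing one variable $\eta^j_s$ changes their average by at most $C\lambda_j/\max\{q,2^j\}$. For each $j$, at most $q+2^j$ such variables matter. Taking $\xi$ and $g$ into account as well, McDiarmid's inequality gives the proxy
\[
\frac Cq+C\sum_{j=0}^S\frac{\lambda_j^2}{\max\{q,2^j\}}\le\frac Cq+\frac{C(S+1)}{\Lambda^2q^\alpha}\le Cq^{-\alpha},
\]
where we used $\max\{q,2^j\}\ge q^\alpha2^{j(1-\alpha)}$.

In the remaining cases, condition on all primitives except the signs $\zeta$. The summands are then fixed bounded multiples of $\zeta_{t+1}$, of $\zeta_{t+k+1}$, or of $\zeta_{t+1}\zeta_{t+k+1}$ with $k\ge1$. They are martingale differences, and Azuma's inequality gives the proxy $C/q$.

Rescaling the last eight coordinates by $\sqrt N$ changes only the constants.
\end{proof}

\subsection{Linear Bandits with Small Errors}

\begin{proof}[Proof of Lemma~\ref{lem:exp2}]
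We may assume that $\phi(\mathcal A)$ spans $\R^p$. Let $\eta=\sqrt{\log(3|\mathcal A|)/(mp)}$. If $\eta p>1/2$, the trivial bound $2m$ suffices. Otherwise, by the Kiefer--Wolfowitz theorem \cite{KW60}, there is a distribution $\pi$ on $\mathcal A$ with $\phi(K)\tr(\E_\pi\phi\phi\tr)^{-1}\phi(K)\le p$ for all $K\in\mathcal A$.

In step $i$, let $q_i\propto\exp(-\eta\sum_{i'<i}\hat\ell_{i'})$ and draw $K_i$ from $(1-\eta p)q_i+\eta p\,\pi$. Let $\Sigma_i$ be the mean of $\phi\phi\tr$ under this distribution. With feedback $Y$, set $\hat\ell_i(K)=\phi(K)\tr\Sigma_i^{-1}\phi(K_i)Y$.

We have $\phi(K)\tr\Sigma_i^{-1}\phi(K)\le1/\eta$, so $\eta|\hat\ell_i|\le1$. The usual bound for exponential weights gives, for every $K\in\mathcal A$,
\[
\sum_i\big(\ip{q_i}{\hat\ell_i}-\hat\ell_i(K)\big)\le\frac{\log|\mathcal A|}\eta+\eta\sum_i\ip{q_i}{\hat\ell_i^{\,2}} .
\]
The conditional mean of $\ip{q_i}{\hat\ell_i^{\,2}}$ is at most $\E_{q_i}\phi\tr\Sigma_i^{-1}\phi\le2p$. By Cauchy--Schwarz, the conditional mean of $\hat\ell_i(K)$ is within $1/(m\sqrt\eta)$ of $\ell_i(K)$. Mixing in $\pi$ costs at most $2\eta p$ per step. The expected regret is therefore at most
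\[
\frac{\log|\mathcal A|}\eta+4\eta pm+\frac2{\sqrt\eta}\le7\sqrt{mp\log(3|\mathcal A|)} .\qedhere
\]
\end{proof}

\end{document}
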